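# Backpropagation Can Need Exponentially More ResNet Blocks than Sequential Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that training a residual network one block at a time can be exponentially better than training it end to end. The tasks are hierarchies of parity labels, and both methods use the same blocks, initialization, loss and step size. Trained sequentially, $T$ blocks learn $T$ levels of the hierarchy. Trained end to end by gradient descent with bounded steps, they learn at most $1+\log_{3/2}T$ levels, even with exact gradients, unlimited time and any curriculum over the labels. For blocks with bounded-degree wiring we determine the whole trade-off: stages of $T_1,\dots,T_G$ blocks learn $\Theta(\sum_l\log(2T_l))$ levels. We also show that the comparison cannot be reversed by more than a polynomial in a distribution-free setting. If finite-precision backpropagation learns a target on every distribution over the network's input channels, then so does sequential training.

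## 1 Introduction

Is block-by-block training just a cheap substitute for backpropagation? Or can it train networks that backpropagation cannot?

Huang, Ash, Langford and Schapire (2018) proposed BoostResNet, which trains the blocks of a residual network (He et al., 2016) in order and freezes each one before starting the next. They proved that its training error falls exponentially with depth under a weak learning condition. In their MNIST experiments it kept performing well at depths where end-to-end backpropagation (*e2eBP*) degraded. Their theorem, however, makes no comparison with e2eBP.

One might expect any such comparison to favor e2eBP, which can revise early blocks in light of what later blocks need. We show that freezing can instead save an exponential number of blocks.

### 1.1 Summary of Results

The simplest instance asks for the $k$ prefix parities $y_j=x_0x_1\cdots x_j$ of a string of signs. Each block is a one-hidden-layer perceptron with a capped ReLU. It starts as the identity map, and all its weights are trained.

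**An exponential separation.** Sequential training learns all $k$ labels with $k$ blocks and polynomially many gradient steps. E2eBP needs at least $(3/2)^{k-1}$ blocks, and at least as many steps whatever the depth (Corollary 4.2). With polynomially many blocks, all but $O(\log k)$ of its outputs remain exactly zero forever.

**The trade-off between the two methods.** Theorem 4.1 treats every hierarchy of parities and every division of the network into stages. For bounded-degree wiring, $G$ equal stages learn $\Theta(G\log(2T/G))$ levels. The upper bound allows the label losses to be reweighted at every step, so an easy-to-hard curriculum cannot replace freezing.

**No distribution-free separation in the other direction.** Success of finite-precision e2eBP on all distributions implies a weak learning condition, and hence success of sequential training (Theorems 5.2 and 5.3). Prefix parities satisfy this condition (Proposition 5.4). Sequential training therefore learns them on every distribution from polynomially many examples.

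The mechanism behind the separation is as follows. All blocks that can contribute to a label receive nearly the same error signal, so they share the work. The label becomes readable only after a constant fraction of them have acted, and the next label must be built in the remaining blocks. The main task is to prove that backpropagation never repairs this allocation. We do so by bounding the total signal sent backward through the hidden units over the whole of training.

The separation holds for a specific family of networks. Section 6 states what it does not cover.

### 1.2 Related Works

Sequential training goes back at least to cascade-correlation (Fahlman and Lebiere, 1990). That paper informally describes a "herd effect," in which jointly trained units all pursue the same subtask. Our lower bound quantifies such an effect across depth.

Layerwise schedules underlie guarantees for learning deep hierarchies, including those of Abbe et al. (2021), Daniely (2026), and Ren, Wang and Lee (2026). Our tasks combine the staircase parities of the first paper with the label hierarchies of the second. Those results show that layerwise training suffices. Ours shows that the schedule can be necessary for gradient descent to succeed at polynomial depth. Allen-Zhu and Li (2023) argue for an advantage of joint training on particular distributions, which is compatible with our results.

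Csordás, Manning and Potts (2025) find empirically that deeper language models stretch similar computations over more layers. Kapl et al. (2025) find that models grown gradually use their depth better. Marion et al. (2024) prove that suitably initialized deep ResNets remain discretizations of a differential equation during training. None of these works bounds how many levels of a task a given depth can learn.

**Comparison with lower bounds for linear networks.** Bartlett, Helmbold and Long (2018) and Shamir (2019) show that gradient descent on deep linear networks can fail or take exponential time. In their examples depth is unnecessary, and e2eBP succeeds with a single layer. Our lower bound holds at every subexponential depth, so tuning the depth does not remove it. We know of no earlier separation with this property in favor of sequential training.

## 2 Preliminaries

**Residual blocks.** The representation $g_t\in\mathbb R^n$ consists of *input channels* and $k$ *label channels*. Block $t$ computes

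$$g_{t+1}=g_t+h\,V_t\,\sigma(W_tg_t+\beta_t),\qquad \sigma(z)=\min\{\max\{z,0\},\delta\}.$$

We take $\sigma'=1$ on $(0,\delta)$ and $\sigma'=0$ elsewhere. After each block the label channels are clipped to $[-2,2]$, with derivative one on that interval. Clipping matters only in Section 5. The network outputs its final label channels, so the linear classifier on top is a fixed projection.

**Parity labels.** Let $x\in\{\pm1\}^d$. Each channel $c$ has a nonconstant parity $\chi_c(x)$, and different channels have different parities. An input channel starts at $\chi_c(x)$. A label channel starts at $0$ and has target $\chi_c(x)$.

A training distribution is *balanced* if every nonconstant product of at most three of the $\chi_c$ has mean zero. The uniform distribution is balanced.

Some training set of at most $2n^3$ examples is also balanced. To see this, take $n^3<2^m\le2n^3$ and map $\mathbb F_2^m$ into the cube by a random linear map. Each of the at most $n^3$ products has mean zero unless it becomes constant, which has probability $2^{-m}$.

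**Initialization.** Fix a nonempty set $E$ of pairs of channels. For each $e=\{a,b\}\in E$, every block has a *group* of four hidden units. Their initial preactivations are

$$\pm g_a\pm g_b-\tfrac32 .$$

We call $a$ and $b$ the *gates* of the group. Initially $V_t=0$. All entries of $V_t$, $W_t$ and $\beta_t$ are trainable. If $E$ contains all pairs, the initialization does not depend on the target.

Let $C_e$ be the set of channels whose parity is $\chi_a$, $\chi_b$ or $\chi_a\chi_b$. Thus $|C_e|\le3$. We write $e\ni c$ for $c\in C_e$, and define the *degree* $\Delta=\max_c|\{e:e\ni c\}|$.

**Levels.** Input channels have level $0$. The level of a label $c$ is the least $j$ such that $\chi_c=\chi_a\chi_b$ for some $\{a,b\}\in E$ with both gates of level below $j$. It is infinite if there is no such $j$.

**Loss and gradient descent.** At iteration $i$, the loss is the mean of $\sum_c\psi_{c,i}(\chi_c(x)g_{T+1,c}(x))$, where $c$ ranges over the labels. Using right derivatives, we require

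$$-1\le\psi_{c,i}'\le0\ \text{ on }[0,1),\qquad \psi_{c,i}'=0\ \text{ on }[1,2).$$

Examples are the hinge loss, the squared hinge $\frac12(1-z)_+^2$, the truncated exponential $\max\{e^{-z},e^{-1}\}$, and the two-sided loss $\frac12\operatorname{dist}(z,[1,2])^2$. Each may be multiplied by a weight in $[0,1]$ depending on $c$ and $i$.

Iteration $i$ takes a full-batch gradient step of size $4\eta_i/h$, where $0\le\eta_i\le\frac12$. With $h=1/T$, this is the usual scaling in which training has an infinite-depth limit (Marion et al., 2024).

Training is *steady* if $\eta_i=\eta>0$ is constant and $\psi_{c,i}'\le-\frac1{10}$ on $[0,0.9)$. The four unweighted losses above satisfy the latter condition.

Throughout Sections 3 and 4, the training distribution is balanced and

$$\delta\le\tfrac1{100},\qquad \kappa:=hT\Delta\delta\le\tfrac1{100}.\tag{1}$$

For $h=1/T$ and bounded degree, $\delta$ can be an absolute constant.

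## 3 ResNet Training as a Monotone Scalar System

Consider $T$ blocks trained jointly. Suppose their input is $g_{1,c}(x)=\chi_c(x)u_c(1)$, where

$$u_c(1)\in\{0\}\cup[0.9,\,1.005].\tag{2}$$

We will see that training preserves this form. Each channel remains its parity times an amplitude that does not depend on $x$.

**Definition 3.1 (Scalar system).** Group $e$ of block $t$ has a bias $\beta_e(t)$ and, for $c\in C_e$, input weights $w_{ec}(t)$ and output weights $\theta_{ec}(t)$. Initially $\beta_e=-\frac32$ and $\theta_{ec}=0$, while $w_{ec}$ is $1$ for a gate and $0$ otherwise. The forward pass is

$$v_e(t)=\beta_e(t)+\sum_{c\in C_e}w_{ec}(t)u_c(t),\qquad u_c(t+1)=u_c(t)+h\sum_{e\ni c}\theta_{ec}(t)\sigma(v_e(t)).\tag{3}$$

Put $r_c=-\psi_{c,i}'(u_c(T+1))$ if $c$ is a label with $u_c(T+1)<1$, and $r_c=0$ otherwise. The backward pass starts at $p_c(T+1)=r_c$ and is

$$q_e(t)=\sigma'(v_e(t))\sum_{c\in C_e}\theta_{ec}(t)p_c(t+1),\qquad p_c(t)=p_c(t+1)+h\sum_{e\ni c}w_{ec}(t)q_e(t).\tag{4}$$

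Iteration $i$ makes the simultaneous updates

$$\theta_{ec}(t)\mathrel{+}=\eta_i\,p_c(t+1)\sigma(v_e(t)),\qquad \beta_e(t)\mathrel{+}=\eta_i\,q_e(t),\qquad w_{ec}(t)\mathrel{+}=\eta_i\,q_e(t)u_c(t).\tag{5}$$

By induction, $\theta,w,u,p,q$ are nonnegative. Hence all parameters, amplitudes $u$ and preactivations $v$ are nondecreasing during training. Also, $u_c(t)$ is nondecreasing in $t$.

A group is *dormant* if $v\le0$, *linear* if $0<v<\delta$, and *saturated* if $v\ge\delta$. It can move through these states only in that order. A dormant group still has its initial parameters.

Let $I_{ec}(t)$ be the sum of $\eta_ir_c$ over all earlier iterations at which group $e$ of block $t$ was saturated. Define the *direct share* of block $t$ in channel $c$ by

$$d_c(t)=h\delta^2\sum_{e\ni c}I_{ec}(t).$$

It counts only the error signal that arrives along the identity connections.

**Lemma 3.2 [Bounded feedback].** *At every iteration:*

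1. *An unsaturated group has $\theta_{ec}(t)\le2\delta$.*
2. *$\beta_e(t)\le-\frac32+7\delta$ and $w_{ec}(t)\le1.08$.*
3. *$p_c(t)\le2$, and the sum of $\eta_i(p_c(t)-r_c)$ over all earlier iterations is at most $14\kappa$.*
4. *$0\le u_c(t+1)-u_c(t)-d_c(t)\le4\kappa\delta/T$.*
5. *$u_c(t)\le\max\{1,u_c(1)\}+5\kappa\delta\le1.01$.*

See Appendix A for the proof. The reason for part 3 is visible in (4) and (5). The quantity $q_e$ that a group sends backward also moves its own bias. A group can therefore send back only a bounded total before it saturates. Part 1 is a discrete relative of the balance law for adjacent layers (Du, Hu and Lee, 2018).

**Lemma 3.3 [Exact reduction].** *At every iteration of gradient descent on the ResNet, $g_{t,c}(x)=\chi_c(x)u_c(t)$ for all $t$, all $c$ and all $x\in\{\pm1\}^d$.*

See Appendix B for the proof. The next lemma says that a channel cannot be built early and then left alone.

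**Lemma 3.4 [Spreading].** *At every iteration, if $u_c(t_0)=0$ and $u_c(t)>0.49$ with $t_0<t\le T$, then*

$$u_c(t+1)-u_c(t)\ge\frac{0.48}{t-t_0}.$$

See Appendix C for the proof. A channel that passed $0.49$ too early would keep growing beyond the limit in Lemma 3.2(5). It must therefore pass $0.49$ late.

## 4 The Depth that Training Can Use

### 4.1 Training in Stages

> **Algorithm 1: training a ResNet in stages**
>
> **Input:** stage lengths $T_1+\dots+T_G=T$ and iteration counts $N_1,\dots,N_G\ge1$.
>
> For $l=1,\dots,G$:
> 1. Append $T_l$ newly initialized blocks.
> 2. Run $N_l$ iterations of gradient descent on these blocks, using the loss at the current output.
> 3. Freeze them.

The case $G=1$ is e2eBP. The case $G=T$ is the BoostResNet schedule, here with gradient descent as its oracle and a fixed classifier.

A stage ends *settled* if every output amplitude is either $0$ or at least $0.9$. We require this of all stages except the last, so it places no restriction on e2eBP.

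**Theorem 4.1 [Effective depth].** *Assume (1), where $T$ is the total depth.*

*(a) The network outputs $0$, on every input, for each label whose level exceeds*

$$\sum_{l=1}^G\Big(1+\big\lfloor\log_{3/2}\min\{T_l,N_l\}\big\rfloor\Big).$$

*(b) Suppose training is steady and each stage runs long enough. Then every stage ends settled. The network has margin at least $0.9$, on every input, for each label whose level is at most*

$$\sum_{l=1}^G\Big(1+\big\lfloor\log_{400\Delta}T_l\big\rfloor\Big).$$

*For a stage of one block, $\lceil9/(\eta h\delta^2)\rceil$ iterations suffice.*

See Appendix D for the proof. For bounded $\Delta$ the two bounds agree up to a constant factor. For sequential training both equal $T$.

### 4.2 The Exponential Separation

Let $\pi$ be a permutation of $\{1,\dots,k\}$. The *prefix parity task* has input channels $x_0,\dots,x_k$ and labels

$$y_j=x_0\,x_{\pi(1)}\cdots x_{\pi(j)},\qquad 1\le j\le k.$$

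Write $y_0=x_0$. We consider two wirings:

- **Local wiring:** $E$ consists of the pairs $\{y_{j-1},x_{\pi(j)}\}$. Then $\Delta\le2$, and we take $\delta=1/200$.
- **Complete wiring:** $E$ contains all pairs and is independent of $\pi$. Then $\Delta\le3k$, and we take $\delta=1/(300k)$.

A product of two channels equals $y_j$ only if one factor is $y_{j-1}$ or $y_{j+1}$. So $y_j$ has level $j$ under either wiring, and Theorem 4.1 gives the following.

**Corollary 4.2.** *Take either wiring, with $h=1/T$.*

1. *Steady sequential training with $T=k$ classifies every label of every input correctly, after $\lceil9k/(\eta\delta^2)\rceil$ iterations per block.*
2. *After $N\ge1$ iterations of e2eBP on $T$ blocks, the output for $y_j$ is identically zero whenever $j>1+\log_{3/2}\min\{T,N\}$. In particular, predicting $y_k$ better than chance requires $T\ge(3/2)^{k-1}$ and $N\ge(3/2)^{k-1}$.*

For $T\ge k$, the network on which e2eBP fails can represent the target, and sequential training finds such weights. Theorem 4.1 also applies to other multipliers, including $h=1$, when the cap $\delta$ satisfies (1).

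## 5 Sequential Training on All Distributions

We now allow any activation, any input space $\mathcal X$ and any target $y:\mathcal X\to\{\pm1\}^k$. Write the representation as $(x,s)$, with label channels $s\in K=[-2,2]^k$.

Each block starts with $V=0$ and an independent draw of $(W,\beta)$ from a fixed law, which may be a point mass. Assume its feature vector $\phi(x,s)$ has norm at most $\rho$. We use the loss and residual

$$\ell(x,s)=\tfrac12\sum_j(1-y_j(x)s_j)_+^2,\qquad r=-\nabla_s\ell .$$

### 5.1 Weak Learning Condition

For a distribution $D$ on $\mathcal X\times K$, define

$$L(D)=\mathbb E_D\,\ell,\qquad \Gamma(D)^2=\mathbb E_{W,\beta}\big\|\mathbb E_D[r\phi^\top]\big\|_F^2 .$$

**Definition 5.1.** Let $0<\gamma\le3\rho\sqrt k$. The target satisfies the *$(\gamma,\varepsilon)$-weak learning condition* if $\Gamma(D)\ge\gamma$ for every $D$ with $L(D)>\varepsilon$.

The restriction on $\gamma$ loses nothing, since $\Gamma(D)\le3\rho\sqrt k$ always. Note that $D$ may put arbitrary initial guesses in the label channels. The output of a trained block is then another allowed input. So a condition on one fresh block applies at every depth.

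### 5.2 Generalization Error

**Theorem 5.2.** *Assume the $(\gamma,\varepsilon)$-weak learning condition, and put $\mu=\gamma^2/(9k\rho^2)$. Train $T$ blocks sequentially, giving each one gradient step of size $(h\rho)^{-2}$ on $\lceil2/\mu\rceil$ fresh examples. On every distribution, the expected population loss is at most*

$$2\varepsilon+\tfrac92k\,e^{-\mu T/2}.$$

This is a functional gradient argument of the kind used by Nitanda and Suzuki (2018) and by Suggala, Liu and Ravikumar (2020). See Appendix E.

### 5.3 Simulating End-to-End Training

Following Malach et al. (2021), a run of gradient descent is *$\tau$-approximate* if each step uses a vector within Euclidean distance $\tau$ of the population gradient. Here the step sizes are arbitrary.

**Theorem 5.3.** *Let $\varepsilon<9k/2$. Suppose that for every distribution on $\mathcal X\times K$, with probability at least $\frac12$ over initialization, every $\tau$-approximate run of e2eBP on $T_0$ blocks reaches loss at most $\varepsilon$. Then the $(\gamma,\varepsilon)$-weak learning condition holds with $\gamma=\tau/(h\sqrt{2T_0})$.*

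*Consequently, sequential training reaches expected loss $3\varepsilon$ on every distribution. Its depth and sample size are polynomial in $k$, $T_0$, $h\rho/\tau$ and $\log(1/\varepsilon)$.*

The proof, also in Appendix E, uses an observation of Malach et al.: successful approximate gradient descent needs a nonnegligible initial gradient.

**Proposition 5.4.** *With either wiring of Section 4.2, prefix parities satisfy the $(\gamma,\varepsilon)$-weak learning condition for every $\varepsilon\in(0,1)$, with $\gamma=\varepsilon\delta/(39k^{3/2})$.*

See Appendix F. Sequential training thus learns prefix parities on every distribution with polynomial resources. By Corollary 4.2, e2eBP with the step sizes of Section 2 fails at polynomial depth already on the uniform distribution.

## 6 Conclusions and Future Works

Freezing blocks can change the depth needed to learn a task from exponential to linear. In our examples, e2eBP learns each level it reaches, but spends a constant fraction of the remaining blocks on it.

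The lower bound uses a capped activation, a structured identity initialization, a fixed classifier, balanced data, and a loss that becomes flat at margin one. It concerns full-batch gradient descent with bounded steps. The step bound matters, since a step large enough to finish a level within one block would imitate sequential training.

We have not proved a separation for uncapped ReLUs, Gaussian initialization, minibatch noise, momentum, adaptive methods or weight decay. It would be useful to know which of these prevent the geometric loss of depth.

## References

- Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., and Nagaraj, D. The staircase property: How hierarchical structure can guide deep learning. NeurIPS, 2021.
- Allen-Zhu, Z. and Li, Y. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.
- Bartlett, P., Helmbold, D., and Long, P. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.
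- Csordás, R., Manning, C. D., and Potts, C. Do language models use their depth efficiently? arXiv:2505.13898, 2025.
- Daniely, A. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- Du, S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- Fahlman, S. and Lebiere, C. The cascade-correlation learning architecture. Advances in Neural Information Processing Systems 2, 1990.
- He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. CVPR, 2016.
- Huang, F., Ash, J. T., Langford, J., and Schapire, R. E. Learning deep ResNet blocks sequentially using boosting theory. ICML, 2018. arXiv:1706.04964.
- Kapl, F., et al. Do depth-grown models overcome the curse of depth? An in-depth analysis. arXiv:2512.08819, 2025.
- Malach, E., Kamath, P., Abbe, E., and Srebro, N. Quantifying the benefit of using differentiable learning over tangent kernels. ICML, 2021. arXiv:2103.01210.
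- Marion, P., Wu, Y.-H., Sander, M. E., and Biau, G. Implicit regularization of deep residual networks towards neural ODEs. ICLR, 2024. arXiv:2309.01213.
- Nitanda, A. and Suzuki, T. Functional gradient boosting based on residual network perception. ICML, 2018.
- Ren, Y., Wang, Z., and Lee, J. D. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
- Shamir, O. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
- Suggala, A., Liu, B., and Ravikumar, P. Generalized boosting. NeurIPS, 2020.

# Appendix

## A Proof for Lemma 3.2: bounded feedback

Assume all five statements at earlier iterations. We prove them in order at the current one. For a fixed group, let $Q=\beta_e(t)+\frac32$. By (5), this is the sum of its past values of $\eta_iq_e(t)$.

If the group is unsaturated, then $Q<\delta$. Indeed, $Q$ is zero until the group becomes linear, at which point $v>0$. From then on $v$ increases by at least the increase in $Q$.

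**Part 1.** Fix an unsaturated group and write $\theta=\theta_{ec}(t)$. Every past nonzero update occurred while the group was linear. Such an update raised $\theta$ by $\zeta=\eta_ip_c(t+1)v\le\delta$. It raised $Q$ by at least

$$\eta_i\,\theta_{\rm old}\,p_c(t+1)\ge\theta_{\rm old}\,\zeta/\delta .$$

Summing over the updates gives

$$\theta^2=\sum(2\theta_{\rm old}\zeta+\zeta^2)\le2\delta Q+\delta\theta\le2\delta^2+\delta\theta .$$

Hence $\theta\le2\delta$.

**Part 2.** The value $Q$ changes only in the linear state. Before such an update $Q<\delta$, and the update is at most $\frac12\cdot3\cdot2\delta\cdot2=6\delta$. So $Q\le7\delta$. Each input weight has grown by at most $1.01Q\le0.08$.

**Part 3.** Let $P$ be the largest current value of $p$. Part 1 gives $q_e(t)\le6\delta P$. By (4) and $w\le2$, we have $P\le1+12\kappa P$, and therefore $P\le2$.

Summing (4) over later blocks and earlier iterations gives

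$$\sum_i\eta_i\big(p_c(t)-r_c\big)\le hT\Delta\cdot2\cdot7\delta=14\kappa .$$

**Part 4.** Updates made while a group is unsaturated contribute at most $2\delta+\delta$ to $\theta_{ec}(t)$. By part 3, updates made while it is saturated contribute between $\delta I_{ec}(t)$ and $\delta I_{ec}(t)+14\kappa\delta$. Thus

$$0\le\theta_{ec}(t)-\delta I_{ec}(t)\le4\delta .$$

If $I_{ec}(t)>0$, the group is saturated and $\sigma(v_e(t))=\delta$. In all cases, therefore,

$$0\le\theta_{ec}(t)\sigma(v_e(t))-\delta^2I_{ec}(t)\le4\delta^2 .$$

Sum over $e\ni c$, multiply by $h$, and use $h\Delta\delta^2=\kappa\delta/T$.

**Part 5.** Let $A=u_c(1)+\sum_td_c(t)$. By part 4,

$$A\le u_c(T+1)\le A+4\kappa\delta .$$

The value $A$ increases only when $r_c>0$, which requires $A\le u_c(T+1)<1$. One iteration increases it by at most $\kappa\delta$. Hence $A\le\max\{1,u_c(1)\}+\kappa\delta$. The claim follows from monotonicity in $t$, together with (1) and (2). ∎

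## B Proof for Lemma 3.3: the ResNet follows the scalar system

Consider the unit of group $e=\{a,b\}$ with initial signs $(\alpha,\alpha')$. Its *cell* is

$$R=\{x:\chi_a(x)=\alpha,\ \chi_b(x)=\alpha'\}.$$

For $c\in C_e$, the parity $\chi_c$ has a constant value $\chi_c(R)$ on $R$.

We prove by induction that this unit has bias $\beta_e(t)$, input weights $\chi_c(R)w_{ec}(t)$ and output weights $\chi_c(R)\theta_{ec}(t)$ for $c\in C_e$, and no other nonzero weights. This holds at initialization.

**Forward pass.** Suppose $g_{t,c}=\chi_cu_c(t)$ for all $c$. On $R$, the unit has preactivation $v_e(t)$.

Outside $R$, exactly two of $\chi_a,\chi_b,\chi_a\chi_b$ differ from their values on $R$. At most one input term is then positive. By Lemma 3.2, the preactivation is at most

$$-1.43+1.08\cdot1.01<0 .$$

So only the unit whose cell contains $x$ can contribute from each group, and $g_{t+1,c}=\chi_cu_c(t+1)$ by (3). Clipping is inactive because $u\le1.01$.

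**Backward pass.** The negative derivative of the loss on $x$ with respect to $g_{T+1,c}$ is $\chi_c(x)r_c$. By the chain rule and (4), its negative derivative with respect to $g_{t,c}$ is $\chi_c(x)p_c(t)$. Its negative derivative with respect to the unit's preactivation is $h\,q_e(t)\mathbf 1_R(x)$.

**Update.** The negative gradients for the unit's output weight to $c$, its input weight from $c$, and its bias are respectively

$$h\,\sigma(v_e(t))\,p_c(t+1)\,\mathbb E[\mathbf 1_R\chi_c],\qquad h\,q_e(t)\,u_c(t)\,\mathbb E[\mathbf 1_R\chi_c],\qquad h\,q_e(t)\,\mathbb E[\mathbf 1_R].$$

Now $\mathbf 1_R=\frac14(1+\alpha\chi_a)(1+\alpha'\chi_b)$. Balance gives $\mathbb E\mathbf 1_R=\frac14$. It also gives $\mathbb E[\mathbf 1_R\chi_c]=\frac14\chi_c(R)$ for $c\in C_e$, and $0$ for all other $c$.

A step of size $4\eta_i/h$ therefore preserves the stated form and performs (5). ∎

## C Proof for Lemma 3.4: spreading

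We first note that

$$\text{group }\{a,b\}\text{ of block }t\text{ is not dormant}\ \Longrightarrow\ u_a(t)+u_b(t)>\tfrac32 .\tag{6}$$

The inequality holds when the group first ceases to be dormant, because its parameters are then unchanged. It persists by monotonicity. Since $u\le1.01$, both gates then exceed $0.49$.

Put $\lambda(z)=1+2\ln(T/z)$. Assume the lemma at all earlier iterations. We claim that at the current iteration

$$I_{ec}(t)\le I_{ec}(t')+\lambda(t'-t)\qquad\text{for }t<t'\le T.\tag{7}$$

Let $U$ be the set of earlier iterations at which group $e=\{a,b\}$ is saturated in block $t$ but not in block $t'$. It is an interval, and

$$I_{ec}(t)-I_{ec}(t')\le\sum_{i\in U}\eta_ir_c .$$

We may assume $U$ is nonempty. If $u_a(1)$ and $u_b(1)$ were both at least $0.9$, the group would be saturated in every block from the start. By (2), we may therefore assume $u_a(1)=0$.

Consider the first iteration of $U$. By (6), $u_a(t)>0.49$. The induction hypothesis shows that each block from $t$ to $t'-1$ adds at least $0.48/T$ to $u_a$. Using (6) again,

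$$v_e(t')\ge u_a(t')+u_b(t')-\tfrac32\ge0.48\,\frac{t'-t}{T}\ge3\delta\,\frac{t'-t}{T}.$$

So the group in block $t'$ is linear throughout $U$. Write $\theta=\theta_{ec}(t')$ and $v=v_e(t')$. Since $p_c\ge r_c$, each iteration in $U$ increases $\theta$ by at least $\eta_ir_cv$. Through the bias, it increases $v$ by at least $\eta_ir_c\theta$. Thus it multiplies $\theta+v$ by at least $1+\eta_ir_c$.

Throughout $U$ we have $\theta+v\le3\delta$, by Lemma 3.2(1). The product of these factors, omitting the last, is therefore at most $T/(t'-t)$. Since $z\le2\ln(1+z)$ on $[0,\frac12]$,

$$\sum_{i\in U}\eta_ir_c\le2\ln\frac{T}{t'-t}+\frac12 .$$

This proves (7).

It follows that $d_c(t)\le d_c(t')+(\kappa\delta/T)\lambda(t'-t)$. Also $\sum_{z=1}^T\lambda(z)\le3T$, because $T!\ge(T/e)^T$.

Now take $t_0$ and $t$ as in the lemma. By Lemma 3.2(4),

$$0.49<u_c(t)\le\sum_{t''=t_0}^{t-1}d_c(t'')+4\kappa\delta\le(t-t_0)\,d_c(t)+7\kappa\delta .$$

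Since $7\kappa\delta<0.01$, we obtain $u_c(t+1)-u_c(t)\ge d_c(t)\ge0.48/(t-t_0)$. ∎

## D Proof for Theorem 4.1: effective depth

By Lemma 3.2(5), stage $l$ increases $\max\{1,u_c\}$ by at most $5hT_l\Delta\delta^2$. The total over all stages is at most $0.0005$. Each stage that follows settled stages therefore satisfies (2).

It suffices to analyze one stage and add up its gains. Below, $T$, $N$ and $\kappa$ refer to that stage.

### D.1 Part (a)

Suppose all channels of level above $J$ enter the stage at zero. Put $t_0=1$. For $j\ge1$, let $t_j$ be the first $t\le T$ at which some channel of level at least $J+j$ has $u_c(t)>0.49$. If there is none, put $t_j=T+1$. Let

$$M_j=T+1-t_j$$

be the number of blocks from $t_j$ onward. In particular, $M_0=T$.

We first show that for $j\ge1$,

$$c\text{ has level at least }J+j\ \Longrightarrow\ u_c(t_{j-1})=0.\tag{8}$$

For $j=1$ this is the assumption. For $j\ge2$, every group $e\ni c$ has a gate of level at least $J+j-1$. Either $c$ is itself a gate, or $\chi_c$ is the product of the gates and the definition of level applies. By (6), the group is dormant in all blocks before $t_{j-1}$. These blocks write nothing to $c$, which proves (8).

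Suppose $M_j\ge1$, and let $c$ be a channel that defines $t_j$. By (8), $t_{j-1}<t_j$. Apply Lemma 3.4 at each $t=t_j,\dots,T$, and use $u_c(T+1)\le1.01$:

$$0.52\ge u_c(T+1)-u_c(t_j)\ge0.48\sum_{t=t_j}^{T}\frac1{t-t_{j-1}}\ge0.48\ln\frac{M_{j-1}}{M_{j-1}-M_j}.$$

Since $0.52/0.48<\ln3$, we get $M_j\le\frac23M_{j-1}$. This also holds when $M_j=0$. Hence

$$M_j\le(2/3)^jT.$$

Now suppose a channel of level at least $J+j$ has nonzero output. By (8), $M_{j-1}\ge1$, so $T\ge(3/2)^{j-1}$.

The same bound holds for $N$. This is clear for $j=1$. For $j\ge2$, the channel defining $t_{j-1}$ rises from $0$ to above $0.49$ within the last $M_{j-2}$ blocks. Each iteration raises each $\theta$ by at most $\delta$, so each block adds at most $\kappa\delta N/T$. Therefore

$$0.49\le(2/3)^{j-2}\kappa\delta N\le10^{-4}(2/3)^{j-2}N,$$

which gives $N\ge(3/2)^{j-1}$.

Thus $j\le1+\lfloor\log_{3/2}\min\{T,N\}\rfloor$. Induction over the stages and Lemma 3.3 prove part (a).

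### D.2 Part (b)

**Stages settle.** Suppose a channel enters at zero and acquires a positive output. From then on, some group containing it has activation at least a fixed $\sigma_0>0$. While the output is below $0.9$, each iteration raises it by at least $\eta h\sigma_0^2/10$. It therefore reaches $0.9$. There are finitely many channels, so all sufficiently late iterates are settled.

**Progress.** Suppose all channels of level at most $J$ enter with amplitude at least $0.9$. Measure time at iteration $i$ by the clock $z=i\eta h\delta^2T$, which advances by at most $1$ per iteration.

Suppose some group containing $c$ is saturated in $M$ blocks. While $u_c(T+1)<0.9$, each iteration raises it by at least $\eta h\delta^2M/10$. It therefore reaches $0.9$ within additional clock time

$$9T/M+1.\tag{9}$$

Let $z_j=10(400\Delta)^{j-1}$. We claim that if $T\ge(400\Delta)^{j-1}$, then at some iteration with clock at most $z_j$, all channels of level at most $J+j$ have output at least $0.9$.

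For $j=1$, each channel of level $J+1$ has a group saturated in all $T$ blocks. The claim follows from (9).

Now assume the claim for $j$, and let $T\ge(400\Delta)^j$. At the iteration it provides, $\theta\le2\delta i\eta$. Each block thus adds at most $2\Delta z_j/T$ to any channel. Put

$$M=\Big\lfloor\frac{T}{20\Delta z_j}\Big\rfloor\ge\frac{T}{40\Delta z_j},$$

where the inequality holds because $T\ge40\Delta z_j$.

All channels of level at most $J+j$ have amplitude at least $0.8$ at the inputs of the last $M$ blocks. Every channel of the next level therefore has a group with preactivation at least $0.1\ge\delta$ in those blocks. By (9), it reaches $0.9$ by clock time

$$z_j+360\Delta z_j+1\le z_{j+1}.$$

This proves the claim. The stage gains at least $1+\lfloor\log_{400\Delta}T\rfloor$ levels.

**A stage of one block.** By (2), each group is either saturated from the start or dormant forever. A channel in a saturated group reaches $0.9$ within $\lceil9/(\eta h\delta^2)\rceil$ iterations. All other channels are unchanged. The stage is then settled and has gained one level. ∎

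## E Proofs for Theorems 5.2 and 5.3: boosting and simulation

**Theorem 5.2.** Condition on the blocks already trained. Let $D$ be the distribution of their output, and put $L=L(D)\le9k/2$. For the new block, let $B=\mathbb E_D[r\phi^\top]$, and let $\widehat B$ be its estimate from $m=\lceil2/\mu\rceil$ fresh examples.

Since $V=0$, only the rows of $V$ that write to label channels receive a gradient. After the step, the block leaves $x$ unchanged and adds $\widehat B\phi/\rho^2$ to $s$. The loss is $1$-smooth in $s$, and clipping cannot increase it. The new loss therefore satisfies

$$L'\le L-\frac{\langle B,\widehat B\rangle}{\rho^2}+\frac{\|\widehat B\|_F^2}{2\rho^2}.$$

Given the features, $\mathbb E\widehat B=B$. Since $\|r\|^2=2\ell$, we also have $\mathbb E\|\widehat B\|_F^2\le\|B\|_F^2+2\rho^2L/m$. Hence

$$\mathbb EL'\le L-\frac{\Gamma(D)^2}{2\rho^2}+\frac Lm .$$

Whether or not $L>\varepsilon$, the weak learning condition gives $\Gamma(D)^2\ge\gamma^2(L-\varepsilon)/(9k/2)$. So

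$$\mathbb EL'-2\varepsilon\le L-\mu(L-\varepsilon)+\frac{\mu L}2-2\varepsilon=\Big(1-\frac\mu2\Big)(L-2\varepsilon).$$

Iterating, with $\mu\le1$, proves the bound. ∎

**Theorem 5.3.** Let $L(D)>\varepsilon$. At initialization the network is the identity, so its loss is $L(D)$. If its gradient has norm at most $\tau$, the run that uses the zero vector forever is $\tau$-approximate and fails. The initial gradient must therefore have norm above $\tau$ with probability at least $\frac12$.

Its only nonzero components are the matrices $-h\,\mathbb E_D[r\phi_t^\top]$, one for each block. Taking the expectation of its squared norm gives

$$h^2T_0\,\Gamma(D)^2\ge\tau^2/2.$$

This is the weak learning condition. Theorem 5.2 gives the remaining assertion. ∎

## F Proof for Proposition 5.4: weak learning for prefix parities

Put $s_0=x_0$ and

$$\omega(s)=\big[\sigma(s-\tfrac12)-\sigma(-s-\tfrac12)\big]/\delta .$$

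This function is odd and nondecreasing, and equals $1$ for $s\ge\frac12+\delta$.

For $|s_{j-1}|\le2$, the four features $\phi_{\alpha\alpha'}=\sigma(\alpha x_{\pi(j)}+\alpha's_{j-1}-\frac32)$ satisfy

$$\sum_{\alpha,\alpha'}\alpha\alpha'\phi_{\alpha\alpha'}=\delta\,x_{\pi(j)}\,\omega(s_{j-1}),\qquad \sum_{\alpha,\alpha'}\alpha'\phi_{\alpha\alpha'}=\delta\,\omega(s_{j-1}).$$

Let $A_j=9(k-j)$ and define

$$F_j(x,s)=(A_j+1)\,x_{\pi(j)}\,\omega(s_{j-1})-A_j\,\omega(s_j).$$

Since $A_k=0$, we can write $F=H\phi$. Each row of $H$ has at most eight nonzero entries, each of magnitude at most $9k/\delta$. Thus $\|H\|_F\le26k^{3/2}/\delta$.

Let $\xi_j=(1-y_js_j)_+\in[0,3]$, so that $r_j=y_j\xi_j$. Define $b(\xi)=1-\omega(1-\xi)$ and $b_j=b(\xi_j)$. Note that $\xi_0=b_0=0$. Using $y_jx_{\pi(j)}=y_{j-1}$,

$$\langle F,r\rangle=\sum_{j=1}^k\xi_j-\sum_{j=1}^kb_{j-1}\xi_j+\sum_{j=1}^kA_j(b_j-b_{j-1})\xi_j .\tag{10}$$

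The function $b$ is nondecreasing and vanishes on $[0,\frac13]$. Hence $\Phi(\xi)=\int_0^\xi b$ is convex, and

$$\Psi_j:=\xi_jb_j-\Phi(\xi_j)\ge b_j/3 .$$

The tangent inequality for $\Phi$ at $\xi_{j-1}$ gives $(b_j-b_{j-1})\xi_j\ge\Psi_j-\Psi_{j-1}$. The last sum in (10) is therefore at least

$$\sum_{j=1}^kA_j(\Psi_j-\Psi_{j-1})=9\sum_{j=1}^{k-1}\Psi_j\ge3\sum_{j=1}^{k-1}b_j\ge\sum_{j=1}^kb_{j-1}\xi_j .$$

It follows that $\langle F,r\rangle\ge\sum_j\xi_j\ge\frac23\ell$ at every $(x,s)$. Taking expectations and applying Cauchy–Schwarz gives

$$\tfrac23L(D)\le\|H\|_F\,\Gamma(D).$$

If $L(D)>\varepsilon$, then $\Gamma(D)\ge\varepsilon\delta/(39k^{3/2})$. ∎
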